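# Multistage Distributionally Robust Optimization with Nested Distance on Arbitrary Scenario Trees: Approximation and Complexity

Claude

*Autonomous unpublished manuscript*

We study multistage optimization against a nested-distance ball of finite order around an arbitrary scenario tree. Without stagewise independence, the adversary can conceal which node of the tree has been reached, and the known dynamic programs no longer give the optimal policy. We construct a convex program whose solution is a policy for all sample paths and is optimal up to a factor $1+\epsilon$ in the radius. Its size is quasi-polynomial in the number of scenarios, the horizon, the dimension, and the ratio $\Delta$ of the tree's diameter to the radius. We also determine the cost of a constant-factor approximation. With uncertain objective coefficients, a large factor $C$ is attainable in time whose exponent is of order $1+\log\Delta/\log C$, and this order is optimal under the Gap Exponential Time Hypothesis. If $\Delta$ is unrestricted, every factor is NP-hard, even for a tree with two scenarios.

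## 1. Introduction

A scenario tree describes both the values of uncertain data and what is learned about them over time. A policy optimized on the tree says nothing about other sample paths, and it may rely on distinctions between nodes that are artifacts of sampling. Analui and Pflug (2014) proposed to hedge against all processes close to the tree in the nested distance of Pflug (2010) and Pflug and Pichler (2012).

Gao, Arora and Huang (2024) showed that the worst-case cost of a *given* policy in this model obeys a recursion. They also found the *optimal* policy when the stages of the tree are independent. We consider policy optimization when they are not.

### 1.1. Challenges in Removing Stagewise Independence

Under independence, the current node says nothing about the future, so the adversary has nothing to conceal. On a general tree, it can move different nodes to the same observation and so destroy a forecast. The stagewise min–max recursion misses this effect because it lets the decision depend on the nominal node. As Gao et al. (2024, Section 3.2) observe, that recursion gives only a lower bound.

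A robust policy must therefore draw inferences from the observed history. Discretizing that history produces a number of cells that is exponential in both the horizon and the dimension.

*Question 1*: *Can a robust policy on an arbitrary tree be computed to any relative accuracy without exponential dependence on the horizon or the dimension?*

The answer is yes, for every finite order and for a model with uncertain prices and recourse costs. It suffices to remember a small random sample of the observed coordinates.

### 1.2. Challenges in Identifying the Source of Hardness

Two-stage Wasserstein problems can be NP-hard because the adversary maximizes a convex recourse function (Hanasusanto and Kuhn 2018, Xie 2020). This obstacle is absent when only objective coefficients are uncertain. The nominal problem is then a linear program, and each one-period perturbation contributes a norm penalty. Any remaining difficulty must come from concealed information.

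*Question 2*: *How hard is the robust problem when the nominal and one-period problems are easy, and which parameter governs its difficulty?*

The governing parameter is the number of distance scales between the radius and the diameter of the tree.

### 1.3. Our Contributions

Let $V(\vartheta)$ be the robust optimal value at radius $\vartheta$. We seek a policy, with a certificate, whose worst-case cost at radius $\vartheta$ is at most $V(C\vartheta)$. For the distance of order $p$, this also approximates the price of robustness $V(\vartheta)-V(0)$ within a factor $C^p$. Write $n$ for the number of scenarios, $T$ for the horizon, $d$ for the dimension, $\mathcal L$ for the input length, and $\Delta$ for the ratio of diameter to radius.

(I) We attain $C=1+\epsilon$ with a convex program built on
$$(ndT\Delta/\epsilon)^{O(\epsilon^{-2p}\log n\,\log(\Delta/\epsilon))}$$
memory states (Theorem 1). No independence, Markov property, or regularity of the tree is assumed.

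(II) For objective uncertainty, we attain every sufficiently large $C$ in time $(\mathcal L\Delta)^{O(1+\log\Delta/\log C)}$ (Theorem 2). For $p=1$, this extends to inventory models with uncertain demand (Corollary 1).

(III) The exponent in (II) has the optimal order under the Gap Exponential Time Hypothesis. In particular, (I) cannot be made polynomial under that hypothesis. For unrestricted $\Delta$, two scenarios already make every factor NP-hard (Theorem 3).

### 1.4. Related Literature

*On nested-distance models.* The algorithms of Analui and Pflug (2014) and Glanzer et al. (2019) vary probabilities on a fixed tree. Gao et al. (2024) allow arbitrary sample paths, and theirs is the closest work. Our Lemma 1 randomizes their device of making a causal transport injective. Jiang (2024) develops duality for causal models. Mirmominov and Wiesel (2024) prove a dynamic programming principle for a related distance, with controls that may observe the nominal path. Our policies cannot observe it.

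*On computing robust policies.* Bertsimas et al. (2023) use restricted decision rules for the model of order $\infty$ around sample paths. Sturt (2023) gives exact algorithms and hardness results for its optimal stopping counterpart. Zhang and Sun (2022) treat stagewise independent Wasserstein sets. We know of no earlier guarantee in the radius for finite orders on general trees.

*On long horizons.* Zhang and Jaillet (2025), Leclère (2026) and Şen et al. (2026) reduce the dependence on the horizon in stochastic optimization. Their difficulty is a very large nominal tree. Here the tree is part of the input, and the large object is the set of perturbed histories.

*On the techniques.* We use weighted majority (Littlestone and Warmuth 1994) with sampled updates (cf. Cesa-Bianchi et al. 2005). We also use the entropy argument by which random observations remove correlations (Montanari 2008, Raghavendra and Tan 2012). The faster algorithm is a zero-delay code (cf. Linder and Lugosi 2001), analyzed as a search with lies (Rivest et al. 1980). The hardness proof embeds convex maximization over a cube (cf. Mangasarian and Shiau 1986).

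Section 2 states the model, Section 3 gives the approximation scheme, and Section 4 gives the matching bounds. Section 5 concludes. Proofs are in the Supplementary Material.

## 2. The Robust Problem on a General Scenario Tree

### 2.1. Model and Nested Distance

Fix a rational $p\in[1,\infty)$. Norms are $\ell_p$ norms unless marked otherwise. Constants in $O(\cdot)$ and $\lesssim$ depend only on $p$.

The stage-$t$ data are $\xi_t=(c_t,\zeta_t)\in\mathbb R^{d_t}$, where $t\in[T]$ and $1\le d_t\le d$. A decision $x_0$ is made at the outset, and $x_t$ is made after observing $\xi_t$. With $x_{[t]}=(x_0,\dots,x_t)$, the total cost is
$$F(x,\xi)=c_0^\top x_0+\sum_{t=1}^T\big(c_t^\top x_t+f_t(x_{[t-1]},\zeta_t)\big). \tag{1}$$
The vector $x$ must lie in a nonempty polytope $X$, given by linear inequalities that may involve auxiliary variables. These constraints can link the stages arbitrarily. A *policy* consists of Borel maps $\boldsymbol x_t(\xi_{[t]})$ with $\boldsymbol x(\xi)\in X$ for every $\xi$.

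**Assumption 1 (Recourse costs).** *Each $f_t$ is a sum of terms depending on disjoint blocks of $\zeta_t$. Each term is the maximum of a listed set of functions that are affine in $x$ and in $\zeta_t$ separately.*

The case without $\zeta_t$ and $f_t$ is called *objective uncertainty*. It is the model of Gao et al. (2024, Section 4.1) with bounded decisions. The terms $f_t$ add block-separable recourse (Louveaux 1986), such as shortage costs in capacity expansion.

The tree $\widehat{\mathbb P}$ has $n\ge2$ distinct paths $z^1,\dots,z^n$. Its random path is $z^I$, and its node at stage $t$ is $z^I_{[t]}$. Put
$$\mathsf d(\xi,z)=\Big(\sum_t\|\xi_t-z_t\|^p\Big)^{1/p}.$$
A process $\xi$, defined jointly with $I$, is *causal* if $\xi_{[t]}$ is independent of $I$ given $z^I_{[t]}$, for every $t$. The coupling is *bicausal* if also $z^I_{[t]}$ is independent of $\xi$ given $\xi_{[t]}$. The nested distance $\mathsf D_p(\widehat{\mathbb P},\mathbb P)$ is the infimum of $(\mathbb E\,\mathsf d(\xi,z^I)^p)^{1/p}$ over bicausal couplings with $\xi\sim\mathbb P$. The problem is
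$$V(\vartheta)=\inf_{\boldsymbol x}\mathcal R_\vartheta(\boldsymbol x),\qquad \mathcal R_\vartheta(\boldsymbol x)=\sup_{\mathsf D_p(\widehat{\mathbb P},\mathbb P)\le\vartheta}\mathbb E_{\mathbb P}F(\boldsymbol x(\xi),\xi). \tag{$\mathsf P_{\rm static}$}$$

For a finitely supported process $\xi'$, let $v(\xi')=\inf_{\boldsymbol x}\mathbb EF(\boldsymbol x(\xi'),\xi')$. Our lower bounds on $V$ come from the following lemma, which needs no continuity of policies.

**Lemma 1.** *If $\xi'$ is causal, finitely supported, and $\mathbb E\,\mathsf d(\xi',z^I)^p<r^p$, then $v(\xi')\le V(r)$. This holds for every continuous cost $F$.*

**Example 1 (Concealing a forecast).** Let $p=1$, and take two equally likely paths $\pm(\alpha,1)$ with $\alpha>0$ small. Let $x_1=x_2\in[-1,1]$ and $F=\xi_1x_1+\xi_2x_2$. At radius $2\alpha$, a decision maker who sees the nominal node pays at most $-1+\alpha$. However, the adversary can replace the first observation by zero at transport cost $\alpha$. Lemma 1 and the zero policy give $V(2\alpha)=0$. An arbitrarily small radius can thus separate the two formulations by a constant. ♣

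### 2.2. Approximate Solutions

**Definition 1.** For $C\ge1$, a *$C$-approximate solution* is a policy $\boldsymbol x$ and a number $\widehat V$ such that
$$\mathcal R_\vartheta(\boldsymbol x)\le\widehat V\le V(C\vartheta).$$

**Proposition 1.** *For $C\ge1$,*
$$V(C\vartheta)-V(0)\le C^p\big(V(\vartheta)-V(0)\big).$$

Definition 1 therefore gives a relative error bound for the price of robustness at the original radius. An error measured against the range of $F$ would not do this, since that price can be an arbitrarily small fraction of the range.

**Setup.** Let $\rho_{tk}=\max_i z^i_{tk}-\min_i z^i_{tk}$ be the range of coordinate $k$ at stage $t$. The *aspect ratio* is
$$\Delta=\max\Big\{2,\ \vartheta^{-1}\Big(\sum_{t,k}\rho_{tk}^p\Big)^{1/p}\Big\}.$$
In all constructions we choose units so that $\vartheta=1$. Convex programs are solved to an additive tolerance $\eta$ at a cost polynomial in $\log(1/\eta)$. We suppress this tolerance.

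## 3. Dynamic Programming with a Sampled Memory

### 3.1. The Memory Process

The policy predicts each observation from the nominal paths and occasionally records a prediction error. Fix $\delta\in(0,1/2]$ and set
$$B=\lceil12\delta^{-2p}\log_2n\rceil,\qquad L=\lceil p\log_2(\Delta/\delta^2)\rceil,\qquad J=\lceil B(\Delta/\delta)^p\rceil .$$
If $|y|\le\rho_{tk}/\delta$, let $[y]_{tk}$ be $y$ rounded toward zero to a multiple of $\delta/(dT)$. Otherwise let $[y]_{tk}=0$.

Divide each stage $t$ into *slots* $(t,1),\dots,(t,J)$. At most one *record* $(k,a)$ is made in each slot. A *state* $h$ consists of the current slot and all earlier records with their slots. Its *level* is $j=\lfloor\text{number of records}/B\rfloor$.

Each nominal path has a weight, which is reset to one at the start of every level. Let $m_k(h)$ be the smallest weighted median of $z^1_{tk},\dots,z^n_{tk}$. On input $\xi\in\mathbb R^{d_t}$, a state of level $j<L$ moves to the next slot as follows.

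1. Compute $a_k=[\xi_k-m_k(h)]_{tk}$ for each $k$.
2. Record $(k,a_k)$ with probability $B2^{-j}|a_k|^p/J$. With the remaining probability, record nothing.
3. If $(k,a)$ is recorded, halve the weight of each path $i$ that *contradicts* it, meaning $a\,(z^i_{tk}-m_k(h))\le0$.

The probabilities in step 2 sum to at most one by the choice of $J$. At level $L$, nothing more is recorded. The weights are determined by the state, so these rules define a transition kernel $\Pi(h'\mid h,\xi)$ on a finite tree of states.

### 3.2. Policy Optimization

Assign a stage-$t$ decision $x_h$ to every state $h$ in a slot $(t,s)$. Let $h_r$ denote the ancestor of $h$ in slot $(r,s)$, with $h_t=h$. Let $\mathcal X$ be the polytope of assignments satisfying
$$(x_0,x_{h_1},\dots,x_{h_T})\in X\quad\text{for every state }h\text{ of stage }T.$$
To obtain a policy, feed $\xi_t$ to the memory in every slot of stage $t$. If $H_{t,s}$ is the resulting random state, put
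$$\bar{\boldsymbol x}_0=x_0,\qquad \bar{\boldsymbol x}_t(\xi_{[t]})=\frac1J\sum_{s=1}^J\mathbb E\,x_{H_{t,s}}. \tag{2}$$
This policy is deterministic and non-anticipative. By convexity, it is feasible on every sample path.

Write $\ell_h(x,\xi)=c^\top x_h+f_t(x_0,x_{h_1},\dots,x_{h_{t-1}},\zeta)$ for $\xi=(c,\zeta)$. For a nominal node $\iota$ of stage $t$ with value $z_\iota$, and for $\lambda\ge0$, define
$$U(\iota,h)=\sup_{\xi\in\mathbb R^{d_t}}\Big\{\frac{\ell_h(x,\xi)-\lambda\|\xi-z_\iota\|^p}{J}+\sum_{h'}\Pi(h'\mid h,\xi)\,U^+(\iota,h')\Big\}. \tag{3}$$
Within a stage, $U^+=U$. At the end of a stage, $U^+(\iota,h')=\sum_{\iota'}\widehat{\mathbb P}(\iota'\mid\iota)U(\iota',h')$. After the last slot, $U^+=0$. With $h^0$ the initial state, consider
$$\inf_{x\in\mathcal X,\ \lambda\ge0}\ \Phi(x,\lambda),\qquad \Phi(x,\lambda)=c_0^\top x_0+\lambda+\sum_{\iota\text{ of stage }1}\widehat{\mathbb P}(\iota)\,U(\iota,h^0). \tag{$\mathsf P_{\rm memory}$}$$

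**Theorem 1.** *There is a constant $K_p\ge2$ with the following property. Let $\epsilon\in(0,1]$ and $\delta=\epsilon/K_p$. For every scenario tree, $(\mathsf P_{\rm memory})$ is a convex program, and*
$$\mathcal R_\vartheta(\bar{\boldsymbol x})\le\Phi(x,\lambda)\ \text{ for all feasible }(x,\lambda),\qquad \inf\Phi\le V((1+\epsilon)\vartheta).$$
*A $(1+\epsilon)$-approximate solution can be computed, and its policy evaluated, in time*
$$\mathcal L^{O(1)}\,(ndT\Delta/\epsilon)^{O(\epsilon^{-2p}\log n\,\log(\Delta/\epsilon))}.$$

The idea is that the records can reveal at most $\ln n$ nats about $I$. On average, a further record therefore reveals very little. This lets the adversary redraw each observation from its conditional law given the memory, at almost no extra transport cost. Against the redrawn process, a policy that remembers everything does no better than one that uses only the memory. The weighted medians keep the number of records small.

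**Remark 1 (General recourse).** The two inequalities in Theorem 1 need only that $f_t$ be continuous, convex in $x$, and bounded in absolute value by a multiple of $1+\|\zeta\|^p$. The special form in Assumption 1 serves to evaluate the one-period supremum in (3). ♣

## 4. Tractability and Its Limits

### 4.1. A Faster Algorithm for Objective Uncertainty

The memory above holds $O(\log n)$ records per level, and each needs its own time stamp. For a constant factor, a whole level can be stored in $O(\log(\mathcal L\Delta))$ bits.

**Theorem 2.** *There is a constant $C_p$ such that, under objective uncertainty and for every $C\ge C_p$, a randomized algorithm finds a $C$-approximate solution with probability at least $1-2^{-\mathcal L}$ in time*
$$(\mathcal L\Delta)^{O(1+\log\Delta/\log C)}.$$

The algorithm fixes random threshold questions in advance and stores only the answers. Questions with unlikely positive answers are asked less often, which limits the memory that the adversary can make the policy waste. The construction does not depend on the cost, so it also applies when uncertainty carries over between stages.

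**Corollary 1.** *Let $F$ be continuous, convex in $x$, and $\Lambda$-Lipschitz in $\xi$ with respect to $\mathsf d$, with values and subgradients computable in polynomial time. With the time and success probability of Theorem 2, one can find a policy satisfying*
$$\mathcal R_\vartheta(\boldsymbol x)\le V(C\vartheta)+C\Lambda\vartheta.$$
*If $p=1$ and $F(x,\xi)=c^\top x+G(\xi-Mx)$ with $G$ convex and Lipschitz, the last term can be omitted.*

The second case includes multi-item inventory control with backlogging and dependent demands.

### 4.2. Matching Hardness

We use the randomized Gap Exponential Time Hypothesis of Dinur (2016) and Manurangsi and Raghavendra (2017), in its bounded-occurrence form.

**Hypothesis (Gap-ETH).** *There are constants $\gamma_0,\beta,\kappa_0>0$ for which no randomized algorithm solves the following problem in time $O(2^{\kappa_0m})$. Given a 3-CNF formula with $m$ variables, each occurring at most $\beta$ times, distinguish satisfiability from the case where every assignment violates at least $\gamma_0m$ clauses.*

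**Theorem 3.** *Consider objective uncertainty and the task of computing a number in $[V(\vartheta),V(C\vartheta)]$.*

(I) *The task is NP-hard for trees with two scenarios, for every fixed $C\ge1$ and even for $C=2^T$.*

(II) *Under Gap-ETH there is $\kappa>0$ such that, for all constants $C\ge2$ and $K_0$, no randomized algorithm solves the task in time $(\mathcal L\Delta)^{K_0+\kappa\log\Delta/\log C}$. This holds even on instances with $\Delta\le\mathcal L$.*

*Both statements remain true if the upper endpoint is relaxed to $V(0)+C^p(V(\vartheta)-V(0))$.*

In the hard instances, the scenarios separate geometrically over time. Each observation then outweighs all earlier ones, and a good policy must follow it. The adversary can thus choose a new scenario at each of $k$ scales, so that $n$ nominal paths act like $n^k$.

## 5. Concluding Remarks

Nested-distance robust policies can be approximated to any relative accuracy without stagewise independence, in time quasi-polynomial in the input length and the aspect ratio. For large constant factors, the exponent of the running time is proportional to the number of distance scales, assuming Gap-ETH.

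These are complexity results with large constants, and we have not tested the algorithms numerically. For factors near one, a factor $\log n$ remains between the upper and lower exponents. Other stage norms, and a $(1+\epsilon)$ guarantee with uncertain constraints linking the stages, also remain open.

# Supplementary Material

## EC.1. Proof of Lemma 1

For each nominal node $\iota$, draw an independent vector $W_\iota$ uniformly from the unit cube of its stage. For fixed $W$ and $\varsigma>0$, let $\xi^W_t=\xi'_t+\varsigma W_{\iota_t}$, where $\iota_t=z^I_{[t]}$. This process is causal.

Since $\xi'$ has finite support, $\xi^W_t$ determines $\iota_t$ for almost every $W$. The coupling is then bicausal. For small $\varsigma$, its transport cost is at most $r^p$, uniformly in $W$.

Fix a policy and average over $W$. Given $(I,\xi')$, the vectors $W_{\iota_1},\dots,W_{\iota_T}$ are independent and uniform. They therefore form a path $\widetilde W$ independent of $\xi'$, and
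$$\mathcal R_r(\boldsymbol x)\ge\mathbb EF\big(\boldsymbol x(\xi'+\varsigma\widetilde W),\xi'+\varsigma\widetilde W\big)\ge\mathbb EF\big(\boldsymbol x(\xi'+\varsigma\widetilde W),\xi'\big)-o(1)\ge v(\xi')-o(1).$$
The second inequality uses uniform continuity of $F$ on compact sets. The third holds because $\boldsymbol x(\cdot+\varsigma\widetilde W)$ is a policy for each $\widetilde W$. Let $\varsigma\downarrow0$. □

## EC.2. Proof of Theorem 1

We first strengthen the adversary. A *play* $\nu$ is a joint law of $I$, inputs $\xi_{t,s}$, and states $H_{t,s}$, generated in time order:

- At the start of each stage, the nominal node is drawn from the tree's transition law.
- In each slot, the adversary chooses an input, possibly at random, knowing the entire past.
- The next state is then drawn from $\Pi$.

Mixtures of plays are plays. Nominal transitions depend only on the nominal node. Hence the history through stage $t$ is independent of $I$ given $z^I_{[t]}$, and the state transitions still have law $\Pi$ conditionally on $I$. Define
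$$\mathcal F(x,\nu)=c_0^\top x_0+\frac1J\sum_{t,s}\mathbb E\,\ell_{H_{t,s}}(x,\xi_{t,s}),\qquad \mathcal C(\nu)=\frac1J\sum_{t,s}\mathbb E\|\xi_{t,s}-z^I_t\|^p .$$

### EC.2.1. Redrawing the Observations

**Proposition EC.1.** *Let $\nu$ be a finitely supported play with $\mathcal C(\nu)\le1$. Using fresh randomness, draw $\xi'_{t,s}$ from the conditional law of $\xi_{t,s}$ given $H_{t,s}$. Then*
$$\frac1J\sum_{t,s}\mathbb E\|\xi'_{t,s}-z^I_t\|^p\le1+O(\delta).$$

*Proof.* Condition on a state $h$ of positive probability in slot $(t,s)$, and fix a coordinate $k$. Let $Y,Y',Z$ be the $k$th coordinates of $\xi_{t,s},\xi'_{t,s},z^I_t$, each minus $m_k(h)$. Put $A=[Y]_{tk}$. Then $|Z|\le\rho_{tk}$, and $Y'$ is a copy of $Y$ independent of $I$. Let $\mu$ be the conditional law of $I$, and let $\mu_a$ be its law given also $A=a$.

For a function of these variables, write
$$\langle\,\cdot\,\rangle_j=\frac1J\sum_{h\text{ of level }j}\nu(h)\sum_k\mathbb E[\,\cdot\mid h],\qquad \langle\,\cdot\,\rangle=\sum_{j=0}^L\langle\,\cdot\,\rangle_j .$$
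Let $P_j$ be the probability of reaching level $j$, and set
$$Q_j=2^jP_j,\qquad S_j=\langle|A|^p\rangle_j,\qquad D_j=\langle|Y-Z|^p\rangle_j.$$
We have $\sum_jD_j\le1$ and $\langle1\rangle\le dT$. We must bound $\langle|Y'-Z|^p\rangle$.

*Step 1: The predictions are accurate.* Fix $j<L$. Let $N_j$ count the records made at level $j$, and let $N_j'$ count those contradicted by path $I$.

By the median property, every record halves at least half of the total weight. Comparing the weight of $I$ with the total gives $2^{-N'_j}\le n(3/4)^{N_j}$. Thus
$$\mathbb EN_j\le3P_j\log_2n+3\,\mathbb EN'_j .$$
A contradicted record has $A\ne0$ and $AZ\le0$, so $|A|\le|Y|\le|Y-Z|$. The recording probabilities therefore give
$$\mathbb EN_j=B2^{-j}S_j,\qquad \mathbb EN'_j\le B2^{-j}D_j.$$
Since $B\ge12\log_2n$, we obtain $S_j\le Q_j/4+3D_j$.

Reaching the next level takes $B$ records, so $BP_{j+1}\le\mathbb EN_j$. Hence $Q_{j+1}\le2S_j\le Q_j/2+6D_j$. Summing with $Q_0=1$ yields
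$$\sum_{j\le L}Q_j\le14,\qquad \sum_{j<L}S_j\le7,\qquad S_L\le P_L(\Delta/\delta)^p\le14\delta^p. \tag{EC.1}$$
The last inequality uses $2^L\ge(\Delta/\delta^2)^p$.

*Step 2: A record reveals little.* Let $j<L$. The child of $h$ that records $(k,a)$ has probability
$$\nu(h)\,B2^{-j}J^{-1}|a|^p\,\nu(A=a\mid h),$$
and the law of $I$ at that child is $\mu_a$.

The expected entropy decrease in a transition equals the expected relative entropy of the new law with respect to the old one. These decreases telescope over the states of level $j$, and the entropy on entering the level is at most $\ln n$. Dropping the nonnegative terms for transitions without a record gives
$$B2^{-j}\big\langle|A|^p\,\mathrm{KL}(\mu_A\|\mu)\big\rangle_j\le P_j\ln n .$$
The bracket is thus at most $\delta^{2p}Q_j$.

Pinsker's inequality gives
$$\|\mu_a-\mu\|_1\le\sqrt{2\,\mathrm{KL}(\mu_a\|\mu)}\le\delta^p+\delta^{-p}\,\mathrm{KL}(\mu_a\|\mu).$$
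At level $L$ we use $\|\mu_a-\mu\|_1\le2$ instead. By (EC.1),
$$\big\langle|A|^p\|\mu_A-\mu\|_1\big\rangle\le\delta^p\sum_{j<L}(S_j+Q_j)+2S_L\lesssim\delta^p. \tag{EC.2}$$

*Step 3: Comparing transport costs.* Considering the cases $|w|\le\delta|u|$ and $|w|>\delta|u|$ shows that
$$\big||u+w|^p-|u|^p\big|\le p|w|(|u|+|w|)^{p-1}\lesssim\delta|u|^p+\delta^{1-p}|w|^p. \tag{EC.3}$$
Let $\varphi(y,z)=|y-z|^p-|y|^p-|z|^p$. By (EC.3), there is $K_1$ depending only on $p$ with
$$|\varphi(y,z)|\le K_1(\delta|z|^p+\delta^{1-p}|y|^p),$$
and the same holds with $y$ and $z$ interchanged. Let $\varphi_0(a,z)$ be $\varphi(a,z)$ truncated at $\pm K_1\delta^{1-p}|a|^p$. We claim that, for all $y$ and all $|z|\le\rho_{tk}$,
$$|\varphi(y,z)-\varphi_0([y]_{tk},z)|\lesssim\delta\Big(|y|^p+|z|^p+\frac1{dT}\Big). \tag{EC.4}$$
Truncation changes $\varphi$ by at most $K_1\delta|z|^p$. If $|y|\le\rho_{tk}/\delta$, rounding moves $y$ by at most $\delta/(dT)$, and (EC.3) bounds the effect. Otherwise $\varphi_0([y]_{tk},z)=0$ and $|z|\le\delta|y|$, so $|\varphi(y,z)|\le2K_1\delta|y|^p$. This proves (EC.4).

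Given $h$, the variables $Y$ and $Y'$ have the same law. Consequently
$$\langle|Y'-Z|^p-|Y-Z|^p\rangle=\langle\varphi(Y',Z)-\varphi(Y,Z)\rangle.$$
Replace both terms by $\varphi_0$ using (EC.4). Given that the rounded value is $a$, the first term averages $\varphi_0(a,Z)$ under $\mu$ and the second under $\mu_a$. Hence
$$\langle|Y'-Z|^p-|Y-Z|^p\rangle\lesssim\delta\big(\langle|Y|^p+|Z|^p\rangle+1\big)+\delta^{1-p}\big\langle|A|^p\|\mu_A-\mu\|_1\big\rangle .$$
The same two cases for $Y$ give $|Y|\le|A|+\delta/(dT)+2|Y-Z|$. Also $|Z|\le|Y|+|Y-Z|$. Thus $\langle|Y|^p+|Z|^p\rangle\lesssim1$ by (EC.1), and (EC.2) completes the proof. □

### EC.2.2. Completing the Proof

*Step 1: The certificate.* Backward induction in (3) shows that $\Phi$ is convex and that
$$\Phi(x,\lambda)=\sup_\nu\big\{\mathcal F(x,\nu)+\lambda(1-\mathcal C(\nu))\big\}. \tag{EC.5}$$
The supremum is over plays of finite transport cost. Finitely supported plays suffice, because the adversary can choose one nearly optimal input for each pair $(\iota,h)$.

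A causal process $\xi$ defines a play with $\xi_{t,s}=\xi_t$ and $\mathcal C(\nu)=\mathbb E\,\mathsf d(\xi,z^I)^p$. Convexity of $F$ gives $\mathbb EF(\bar{\boldsymbol x}(\xi),\xi)\le\mathcal F(x,\nu)$. Every law in the unit ball has such couplings with cost at most $1+o(1)$. Therefore $\mathcal R_1(\bar{\boldsymbol x})\le\Phi(x,\lambda)$.

*Step 2: Duality.* Finitely supported plays form a convex set, on which $\mathcal F$ and $\mathcal C$ are affine. One of them has $\mathcal C=0<1$. Lagrange duality for a single strictly feasible constraint gives $\inf_\lambda\Phi=\sup_{\mathcal C(\nu)\le1}\mathcal F(x,\nu)$.

Fan's (1953) minimax theorem permits exchanging a minimum over a compact convex set with a supremum over a convex set, if the function is convex and continuous in the first variable and concave in the second. Hence
$$\inf\Phi=\sup_{\mathcal C(\nu)\le1}\ \min_{x\in\mathcal X}\mathcal F(x,\nu). \tag{EC.6}$$

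*Step 3: Turning a play into a data process.* Fix $\nu$ in (EC.6). For each state $h$, define a law $\Lambda_h$ on inputs as follows. Its $c$-part is the constant $\mathbb E[c\mid h]$, and its $\zeta$-part has the conditional law of $\zeta$ given $h$. If $\nu(h)=0$, use the point mass at zero.

Choose one index $s$ uniformly from $[J]$, independently of the play. Given the play and $s$, draw $\xi'_t\sim\Lambda_{H_{t,s}}$ independently over $t$. This process is causal and finitely supported. Proposition EC.1, with Jensen's inequality on the $c$-coordinates, gives
$$\mathbb E\,\mathsf d(\xi',z^I)^p\le1+O(\delta)<1+\epsilon$$
when $K_p$ is large enough.

Now take any policy $\boldsymbol x$. Set $x_0=\boldsymbol x_0$ and $x_h=\mathbb E\,\boldsymbol x_t(\xi'_1,\dots,\xi'_t)$, where the $\xi'_r\sim\Lambda_{h_r}$ are independent. Then $x\in\mathcal X$ by convexity.

Given the states, $c'_t$ is constant and $\zeta'_t$ is independent of the earlier decisions. Jensen's inequality gives $\mathcal F(x,\nu)\le\mathbb EF(\boldsymbol x(\xi'),\xi')$. Thus $\min_x\mathcal F(x,\nu)\le v(\xi')$, and
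$$V(1)\le\inf\Phi\le\sup\big\{v(\xi'):\ \xi'\text{ causal, finitely supported},\ \mathbb E\,\mathsf d(\xi',z^I)^p<1+\epsilon\big\}. \tag{EC.7}$$
By Lemma 1, the right side is at most $V(1+\epsilon)$.

*Step 4: Computation.* A state has at most $LB$ records, each with $(ndT\Delta/\epsilon)^{O(1)}$ possibilities. This gives the stated number of states.

In (3), the continuation term is a constant plus a sum of step functions of single coordinates. The supremum therefore separates over the blocks in Assumption 1. After choosing an affine piece in a block, it separates over coordinates. Each scalar problem maximizes a function $y\mapsto\alpha y-\lambda|y-z|^p$, plus a constant, on each of polynomially many intervals, which has a closed-form solution. So $\Phi$ has a separation oracle of polynomial cost in $\mathcal L$ and the number of states.

The unperturbed play gives $\Phi\ge\lambda+\min_{x\in X,\,i}F(x,z^i)$, which bounds the relevant range of $\lambda$. The ellipsoid method now applies. The policy (2) is evaluated by propagating state probabilities forward. □

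## EC.3. Proof of Proposition 1

Apply (EC.7) at radius $C\vartheta$. It bounds $V(C\vartheta)$ by the supremum of $v(\xi')$ over finitely supported causal processes of cost less than $(1+\epsilon)C^p\vartheta^p$.

Use such a process with probability $\alpha=1/((1+\epsilon)C^p)$, and use $z^I$ otherwise. The mixture is causal and has cost less than $\vartheta^p$. Lemma 1 gives $V(\vartheta)\ge\alpha v(\xi')+(1-\alpha)V(0)$. Take the supremum over $\xi'$ and let $\epsilon\downarrow0$. □

## EC.4. Proofs for Section 4.1

**Proposition EC.2.** *Let $\Gamma\ge2$ be an integer. In time $(\mathcal L\Delta)^{O(1+\log\Delta/\log\Gamma)}$, one can construct a tree of depth $T$, with labels $m_h\in\mathbb R^{d_t}$, and a randomized non-anticipative map from paths $\xi$ to its branches $H$. With probability at least $1-2^{-\mathcal L}$ over the construction,*
$$\mathbb E\,\mathsf d(m_H,\xi)^p\le\chi^p\big(1+\mathsf d(\xi,z^i)^p\big)\quad\text{for all }\xi\text{ and }i, \tag{EC.8}$$
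*where $1\le\chi\lesssim\Gamma^5$.*

*Proof.* Round each coordinate of $\xi$ to the nearest nominal value of that coordinate. The resulting path $y$ satisfies $\mathsf d(y,\xi)\le\mathsf d(\xi,z^i)$ and $\mathsf d(y,z^i)\le2\mathsf d(\xi,z^i)$. It therefore suffices to treat the at most $n^{dT}$ rounded paths. Pad all stages to dimension $d$ with zeros.

*Step 1: The questions.* In this proof set
$$B=\lceil\log_2n\rceil,\qquad L=\lceil p\log_\Gamma\Delta\rceil,\qquad J=\lceil2dB\Delta^p\rceil,\qquad \psi(r)=\operatorname{sign}(r)|r|^p .$$
We again use $J$ slots per stage, levels $0,\dots,L$, weights reset to one at each level, and coordinatewise weighted medians $m$.

A random *seed* supplies, independently for each slot, a uniform coordinate $k$, a uniform sign $\sigma$, and uniform numbers $u,u'\in(0,1)$. At level $j<L$, these define
$$A=\big\{w\in\mathbb R^d:\ \sigma\psi(w_k-m_k)>uJ\Gamma^j/(2dB)\big\}.$$
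Let $\pi\le1/2$ be the fraction of weight on paths with $z^i_t\in A$. If $\pi=0$, do nothing. In that case $A$ contains neither $y_t$ nor any $z^i_t$.

Otherwise put $\ell=\lceil\log_2(2/\pi)\rceil$ and $\bar\ell=\min\{\ell,B\}$. If $u'\le1/\bar\ell$, ask whether $y_t\in A$:

- After a yes, multiply the weights outside $A$ by $2^{-\ell}$.
- After a no, halve the weights inside $A$.

The level ends when the total weight is at most $2^{-B}$. No questions are asked at level $L$. The seed also selects an independent uniform slot in each stage, and the output for that stage is the median at the start of this slot.

*Step 2: Counting transcripts.* Fix the seed. The two answers multiply the total weight by $1-\pi/2$ and by at most $3\pi/2$. For $0\le\pi\le1/2$,
$$(1-\pi/2)^3+(3\pi/2)^3\le1,$$
since the left side is convex and the inequality holds at both endpoints.

Consider a level with a given starting slot. At any time, the cubes of the total weights of its unfinished answer sequences sum to at most $n^3$. There are thus at most $(n2^B)^3\le8n^6$ such sequences. Accounting for the last slot and last answer of each completed level leaves at most $(24TJn^6)^L$ transcripts at any time. The transcripts at the end of stage $t$ are the nodes of depth $t$, and each determines its output.

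*Step 3: Distortion.* Fix $y$ and $i$, and put $\varrho=\mathsf d(y,z^i)$. Let $P_j$ be the probability of reaching level $j$, and let
$$S_j=\frac1J\,\mathbb E\sum_{\text{slots at level }j}\|y_t-m\|^p.$$
The expected distortion $\mathbb E\,\mathsf d(m_H,y)^p$ is $\sum_jS_j$. Since $J/(2dB)\ge\Delta^p$, in a slot at level $j<L$ we have, given the past,
$$\Pr(y_t\in A)=\frac{B\|y_t-m\|^p}{J\Gamma^j},$$
$$\Pr(A\text{ separates }y_t\text{ and }z^i_t)=\frac B{J\Gamma^j}\sum_k\big|\psi(y_{tk}-m_k)-\psi(z^i_{tk}-m_k)\big| .$$

A yes reduces the binary logarithm of the total weight by at least $\log_2(2/(3\pi))\ge\ell/8$. All but the last yes in a level together reduce it by at most $2B$. So the sum of $\bar\ell$ over the yes answers in a level is at most $17B$. The expectation of this sum is $B\Gamma^{-j}S_j$, because a question is asked with probability $1/\bar\ell$. Hence
$$S_j\le17\,\Gamma^jP_j. \tag{EC.9}$$
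This also holds for $j=L$, since $S_L\le\Delta^pP_L$.

If level $j$ ends, the weight of $i$ is at most $2^{-B}$. The sum of $\bar\ell$ over asked questions separating $y_t$ from $z^i_t$ is then at least $B$. Take expectations and use
$$|\psi(a)-\psi(b)|\le p|a-b|(|a|+|a-b|)^{p-1}.$$
The inequalities of Hölder and Minkowski, followed by (EC.9), give
$$P_{j+1}\le p\,\Gamma^{-j}P_j^{1/p}\varrho\,\big(S_j^{1/p}+P_j^{1/p}\varrho\big)^{p-1}\le p\,\tau_j(17^{1/p}+\tau_j)^{p-1}P_j,$$
where $\tau_j=\varrho\,\Gamma^{-j/p}$.

Let $j_0\ge0$ be the least integer with $18p\tau_{j_0}\le1$. Then $\Gamma^{j_0}\le1+\Gamma(18p\varrho)^p$. Since $17e^{1/18}<18$, we have $P_{j+1}\le18p\tau_jP_j$ for $j\ge j_0$. It follows that $P_{j_0+r}\le\Gamma^{-r(r-1)/(2p)}$. Using $r-r(r-1)/(2p)\le2p+2-r$, we conclude that
$$\sum_jS_j\le17\,\Gamma^{j_0}\big(1+2\Gamma^{2p+2}\big)\lesssim\Gamma^{5p}(1+\varrho^p).$$

*Step 4: Finitely many seeds.* For every seed, the distortion lies in $[0,\Delta^p]$. Draw $\lceil\Delta^{2p}(dT\ln n+\mathcal L)\rceil$ independent seeds. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-\mathcal L}$ their average distortion exceeds its expectation by at most one for every rounded path. Join their trees at a common root, and let the map choose one seed uniformly. □

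*Proof of Theorem 2.* Assume (EC.8). Assign decisions $x_h$ to the nodes, with a common $x_0$, so that every branch lies in $X$. The policy is $\bar{\boldsymbol x}(\xi)=\mathbb E\,x_H$.

In a play on this tree, the adversary observes the stage-$t$ nominal node and then chooses both a child $H_t$ and a vector $\xi_t$. Set
$$\mathcal F(x,\nu)=\mathbb EF(x_H,\xi),\qquad \mathcal C(\nu)=\mathbb E\big[\mathsf d(\xi,m_H)^p+\mathsf d(m_H,z^I)^p\big],$$
and minimize
$$\Phi(x,\lambda)=\sup_\nu\big\{\mathcal F(x,\nu)+\lambda((5\chi)^p-\mathcal C(\nu))\big\}.$$
This convex function is evaluated by backward recursion over pairs of a nominal node and a tree node. Each step maximizes over children and over $\xi_t$, the latter in closed form. The minimization thus takes time polynomial in $\mathcal L$ and the size of the tree.

By (EC.8) and the triangle inequality, a causal process of transport cost at most one induces a play with $\mathcal C\le(2\chi)^p+(3\chi)^p\le(5\chi)^p$. The nominal process induces a strictly feasible play. Steps 1 and 2 of Section EC.2.2 therefore give
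$$\mathcal R_1(\bar{\boldsymbol x})\le\Phi(x,\lambda),\qquad \inf\Phi=\sup_{\mathcal C(\nu)\le(5\chi)^p}\ \min_x\mathcal F(x,\nu).$$

For a play in this supremum, let $\xi'_t=\mathbb E[\xi_t\mid H_t]$. It is causal and finitely supported. The inequalities of Jensen and Minkowski give $\mathbb E\,\mathsf d(\xi',z^I)^p\le(10\chi)^p$. As in Step 3 of Section EC.2.2,
$$\min_x\mathcal F(x,\nu)\le v(\xi')\le V(11\chi).$$
For $C\ge C_p$, we can choose $\Gamma\ge2$ with $11\chi\le C$ and $\log\Gamma\gtrsim\log C$. □

*Proof of Corollary 1.* Use the same tree. Let the adversary choose only $H$, with payoff $F(x_H,m_H)$ and constraint $\mathbb E\,\mathsf d(m_H,z^I)^p\le(3\chi)^p$. Let $\Phi^*$ be the resulting optimal value, computed as above.

By (EC.8) and the Lipschitz property, $\mathcal R_1(\bar{\boldsymbol x})\le\Phi^*+2\chi\Lambda$. Duality bounds $\Phi^*$ by the supremum of $v(m_H)$ over feasible plays, which is at most $V(4\chi)$. This proves the first claim.

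For the second, let $\Lambda$ be the least Lipschitz constant of $G$. Since $G$ is convex, some unit vector $u$ satisfies $G(y+ru)/r\to\Lambda$ as $r\to\infty$, uniformly for bounded $y$. With probability $\alpha$, shift the whole path $m_H$ by $2\chi u/\alpha$.

The new process is causal, and its transport cost is at most $5\chi$. Its value is at least $v(m_H)+2\chi\Lambda-o(1)$ as $\alpha\downarrow0$. Lemma 1 gives $\Phi^*+2\chi\Lambda\le V(6\chi)$. □

## EC.5. Proof of Theorem 3

*Step 1: Encoding a formula.* Take a 3-CNF formula with $m=kb$ variables, divided into $k$ blocks of size $b$. Literals may be repeated within a clause. Identify assignments with $\{\pm1\}^m$.

Let $\mathcal Y$ be the set of $y\in[-1,1]^m$ for which the three literal values $(1\pm y_l)/2$ of each clause sum to at least one. It contains zero and every satisfying assignment. Define
$$g(u)=\frac1m\max_{y\in\mathcal Y}u^\top y.$$
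For an assignment $u$, we have $u^\top y=m-\|u-y\|_1$. If $u$ violates a clause, the three corresponding differences $|u_l-y_l|$ sum to at least two. Thus, in the unsatisfiable case,
$$g(u)\le1-\gamma\quad\text{for all }u\in\{\pm1\}^m, \tag{EC.10}$$
with $\gamma=1/(2m)$. For the negative instances of Gap-ETH, (EC.10) holds with a constant $\gamma\in(0,1]$, because $\|u-y\|_1\ge2\gamma_0m/\beta$.

For $s\in\{\pm1\}^b$, let $s\circ u$ denote coordinatewise multiplication of each block $u_t$ by $s$. Put $\bar g(u)=\max_sg(s\circ u)$. By linear programming duality, its epigraph has a linear description of size $2^bm^{O(1)}$.

*Step 2: The instance.* Choose a power of two $K\ge2$, with $K^p$ an integer and $K=O(C\gamma^{-1/p})$, such that
$$\gamma K^p2^{-p-3}-1>9C^p. \tag{EC.11}$$
Let $T=k+1$, $\vartheta=1$, and $\varepsilon=1/(4mK^k)$. The decisions are
$$x_t=\varepsilon u_t\quad(t\le k),\qquad x_T=\varepsilon(u,w,1),$$
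subject to $u\in[-1,1]^m$, $w\in[0,1]$, and $w\ge\bar g(u)-1+\gamma$. The choice $w=1$ is always feasible.

There are $2^b$ equally likely scenarios, indexed by $a\in\{\pm1\}^b$. Set $z^a_t=K^ta$ for $t\le k$. Choose $z^a_T$ so that
$$(z^a_T)^\top x_T=\Psi_a(u,w):=\sum_{t=1}^kK^{pt}(b-a^\top u_t)+bK^{p(k+1)}w .$$
Every term of $\Psi_a$ is nonnegative. Since $\|x\|_\infty\le\varepsilon$ and there are $2m+2$ coordinates,
$$|F(x,\xi)-\Psi_a(u,w)|\le1+\mathsf d(\xi,z^a). \tag{EC.12}$$
In particular, $V(0)\ge-1$. The instance has
$$\mathcal L\le2^b(m\log K)^{O(1)},\qquad \Delta\le10m^2K^{(p+1)k}. \tag{EC.13}$$

*Step 3: The unsatisfiable case.* Choose $u_t=\operatorname{sign}(\xi_t)\in\{\pm1\}^b$ and $w=0$. This is feasible by (EC.10).

Each coordinate where $u_t$ differs from $a$ contributes $2K^{pt}$ to $\Psi_a$ and at least $K^{pt}$ to $\mathsf d(\xi,z^a)^p$. By (EC.12), $V(r)\le2r^p+r+1$. Both $V(C)$ and $V(0)+C^p(V(1)-V(0))$ are therefore at most $9C^p$.

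*Step 4: The satisfiable case.* Let $u^*$ satisfy the formula. For $s\in\{\pm1\}^b$, consider the observations
$$y^s_t=K^t(s\circ u^*_t),\qquad t\le k.$$
Given scenario $a$, *attack $j$*, for $j\in[k+1]$, replaces the observations at stages $t<j$ by $y^s_t$. It uses $s=a\circ u^*_j$ if $j\le k$, and $s=a$ if $j=k+1$. In each attack $s$ is uniform. For $j\le k$, the unchanged observation at stage $j$ also equals $y^s_j$.

Attack $j$ has transport cost at most $b2^{p+1}K^{p(j-1)}$. Independently of $a$, select it with probability
$$q_j=\frac{\omega_j}{b2^{p+3}K^{p(j-1)}},\qquad \omega_1=\dots=\omega_k=\frac1k,\quad \omega_{k+1}=1.$$
With the remaining probability, leave the path unchanged. The resulting process $\xi'$ has transport cost at most $1/2$. It is causal because the first nominal observation determines $a$.

Fix any policy, and let $u^s$ be its first $k$ decisions, in units of $\varepsilon$, on the observations $y^s$. Put $\alpha_s=(s\circ u^*)^\top u^s/m$. Since $u^*\in\mathcal Y$, we have $\bar g(u^s)\ge\alpha_s$. So under attack $k+1$, the policy must choose $w\ge\alpha_s-1+\gamma$.

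Keeping only the $j$th term of $\Psi_a$ under attack $j$ gives
$$\mathbb E\Psi_a\ge\frac{K^p}{2^{p+3}}\,\mathbb E_s\big[(1-\alpha_s)+(\alpha_s-1+\gamma)\big]=\frac{\gamma K^p}{2^{p+3}}.$$
The last stage is never perturbed, and the first $k$ stages contribute at least $-1$ to $F$. Lemma 1 and (EC.11) give $V(1)>9C^p$. Comparing the computed number with $9C^p$ therefore distinguishes the two cases.

*Step 5: Parameters.* For (I), take $b=1$ and $\gamma=1/(2m)$. There are two scenarios, and the reduction takes time polynomial in $m$ and $\log C$. This includes $C=2^T$.

For (II), take a Gap-ETH instance and set $k=\lceil\log_2m\rceil$ and $b=\lceil m/k\rceil$. Padding with unused variables reduces $\gamma$ by at most a factor two. In the rest of this step, constants may also depend on $\gamma$.

By (EC.13), $\log\Delta=O(k\log C)$, with a constant independent of $C$. For fixed $C$ and large $m$, we also have $\Delta\le2^b\le\mathcal L\le2^{2b}$. An algorithm with the running time in (II) would therefore solve the Gap-ETH problem in time
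$$2^{4b(K_0+O(\kappa k))}=2^{o(m)+O(\kappa m)}.$$
This contradicts the hypothesis when $\kappa$ is small enough. □
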